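# Combining Noise Diversity and Non-Gaussianity in Shared ICA: A Polynomial Gain in Sample Size and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared ICA is a multi-view model whose components can be told apart either by their noise variances or by their non-Gaussianity. We study how much an efficient algorithm can gain by using both. Consider p sub-exponential components, a fixed number of views, noise variances bounded above and below, and leading Multiset CCA eigenvalues separated by ε ≤ 1/(8p). We show that, for fixed k ≥ 3, all components with k-th cumulant bounded away from zero can be recovered in polynomial time from

$$n_*=\min\{p^{k/2},\ \varepsilon^{-2k/(k+2)}\}$$

samples, up to an arbitrarily small loss in the exponent. We then show that this exponent is optimal in the worst case, assuming the standard hardness conjecture for non-Gaussian component analysis. The proof is a reduction whose instances have a single non-Gaussian component. For kurtosis and evenly spread eigenvalues, the threshold is $p^{4/3}$. In the same setting, covariance methods need order $p^2$ samples, and under the conjecture efficient single-view methods need $p^{2-o(1)}$.

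## 1 Introduction

Group studies in neuroimaging record several subjects exposed to the same stimulus and look for the responses they have in common. Recordings are short, so it matters how many time samples are needed to separate p components.

Richard, Ablin, Thirion, Gramfort and Hyvärinen [1] proposed Shared ICA (ShICA) for this task. They proved that it is identifiable when its Gaussian components have distinct noise profiles. They also observed that Multiset CCA breaks down under sampling noise when its eigen-gap is small. One of their remedies, ShICA-ML, uses noise diversity and non-Gaussianity together. They did not quantify what this combination can achieve.

Each source of information has been analysed separately in high dimension. Separating p Gaussian sources whose variances lie along a line takes order $p^2$ samples [5]. Kurtosis-based ICA runs in polynomial time with about $p^2$ samples, and there is a matching low-degree lower bound [4]. One could expect a combined method to need the smaller of the two sample sizes, which is again $p^2$.

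In this work we show that the combination needs polynomially fewer samples. With n samples and eigen-gap ε, Multiset CCA may fail to isolate a component, but it still confines it to about $\ell=1/(n\varepsilon^2)$ neighbouring canonical directions. Cumulants of order k can search this window once $n\ge \ell^{k/2}$. Solving for n gives $\varepsilon^{-2k/(k+2)}$.

Section 2 defines the model class and bounds what each source of information achieves alone. Section 3 gives the lower bound: a polynomial-time algorithm with a smaller exponent would break the conjectured $d^{k/2}$ barrier for non-Gaussian component analysis (NGCA) in dimension d. Section 4 gives an algorithm attaining the exponent, with no hardness assumption. The table shows the worst-case sample sizes at ε = 1/(8p), up to arbitrarily small changes in the exponents.

| Information used | k = 3 | k = 4 | k = 6 | Status |
|---|---|---|---|---|
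| Sample covariances | $p^2$ | $p^2$ | $p^2$ | necessary |
| One view, polynomial time | $p^{3/2}$ | $p^2$ | $p^3$ | necessary if NGCA is hard |
| All data, polynomial time | $p^{6/5}$ | $p^{4/3}$ | $p^{3/2}$ | sufficient, and necessary if NGCA is hard |

## 2 Shared ICA with a quantitative eigen-gap

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The integers $m,k\ge3$ and the numbers $L\ge3$, $\delta\in(0,1/10]$, $\eta\in(0,1)$ are fixed, and $p\to\infty$. Constants c, C may depend on the fixed quantities, and o(1) terms are uniform over the model class. Algorithms use exact real arithmetic, Gaussian sampling and eigendecompositions. The gap ε = ε(p) is computable in polynomial time.

**Model definition.** Following [1], we observe n independent copies of

$$\mathbf x_i=A_i(\mathbf s+\mathbf n_i),\qquad i=1,\dots,m.$$

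The $A_i\in\mathbb R^{p\times p}$ are invertible. The components $s_j$ are independent and centred, with unit variance, and any number of them may be Gaussian. The noises $\mathbf n_i\sim\mathcal N(0,\Sigma_i)$ are independent of each other and of $\mathbf s$. Each $\Sigma_i$ is diagonal, with entries $\Sigma_{ij}$.

Let $\mathcal C$ be the matrix with blocks $C_{ii'}=\mathbb E[\mathbf x_i\mathbf x_{i'}^\top]$, and let $\mathcal D$ be its block-diagonal part. Hats denote sample versions. Multiset CCA solves $\mathcal C\mathbf u=\lambda\mathcal D\mathbf u$. Its p leading eigenvalues are indexed by the components: $\lambda_j$ is the top eigenvalue of the correlation matrix of $(s_j+n_{ij})_{i\le m}$.

**Assumption 1 (Bounded model with eigen-gap ε).** For all i, j and all $q\ge1$, we have $1/L\le\Sigma_{ij}\le L$ and $(\mathbb E|s_j|^q)^{1/q}\le Lq$. For $j\ne j'$, we have $|\lambda_j-\lambda_{j'}|\ge\varepsilon$.

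We call this class $\mathcal M(p,\varepsilon)$ and take $0<\varepsilon\le1/(8p)$. Since $\lambda_j\in[1,m]$, this covers all possible gaps up to a constant factor. Set

$$\ell_*=\min\{p,\varepsilon^{-4/(k+2)}\},\qquad n_*=\ell_*^{k/2}.$$

Then $\ell_*\ge p^{4/(k+2)}$ and $n_*\ge p^{6/5}$.

**Recovery.** Component j is *visible* if $|\mathrm{cum}_k(s_j)|\ge1/L$. A tuple $(\mathbf w_1,\dots,\mathbf w_m)$ *recovers* j if

$$\mathrm{corr}^2(\mathbf w_i^\top\mathbf x_i,\ s_j+n_{ij})\ge1-\delta\quad\text{for all } i.$$

An algorithm *succeeds* if the tuples it returns recover distinct non-Gaussian components, including every visible one. When all components are visible, this gives all the unmixing matrices up to scale and a common permutation.

**The hardness hypothesis.** Fix a centred sub-exponential law μ with unit variance and nonzero k-th cumulant. In NGCA(μ) we observe copies of

$$\mathbf y=\xi\mathbf u+(I-\mathbf u\mathbf u^\top)\mathbf g\in\mathbb R^d,$$

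where $\xi\sim\mu$, $\mathbf g$ is an independent standard Gaussian vector, and $\mathbf u$ is an unknown unit vector. An algorithm *solves* the problem if, for every $\mathbf u$, it returns a unit vector with $|\langle\hat{\mathbf u},\mathbf u\rangle|\ge1/2$ with probability at least 1/2.

**Hypothesis H(μ).** There is no $\eta'>0$ for which a polynomial-time algorithm solves NGCA(μ) from $d^{(1-\eta')k/2}$ samples for infinitely many d.

This is conjectured when μ shares its first k−1 moments with $\mathcal N(0,1)$ and contains additive Gaussian noise, which defeats the known lattice methods [10]. It is supported by statistical query, low-degree and sum-of-squares lower bounds [6–9]. The density $\frac12\mathcal N(0,\frac12)+\frac12\mathcal N(0,\frac32)$ used by ShICA-ML is such a law, with k = 4.

In the lower bounds we take $L\ge L_0(\mu)$. The constant $L_0(\mu)$ is chosen so that, for standard Gaussian g, every variable

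$$b\,\xi+\sqrt{1-b^2}\,g,\qquad b\in[1/3,1],\tag{1}$$

is visible and satisfies the moment bound of Assumption 1.

**Proposition 1 (One source of information at a time).** *Let $L\ge L_0(\mu)$.*

*(a) Suppose $n\to\infty$ and $n\varepsilon^2\to0$. Any estimator that uses only $\hat{\mathcal C}$ fails with probability bounded away from zero on some model of $\mathcal M(p,\varepsilon)$.*

*(b) Under H(μ), no polynomial-time algorithm that sees only $p^{(1-\eta)k/2}$ samples of $\mathbf x_1$ succeeds on that view with probability 2/3 throughout $\mathcal M(p,\varepsilon)$.*

Appendix A.3 contains the proof. Part (a) covers both Multiset CCA and ShICA-J, the joint diagonalization method of [1].

## 3 A lower bound via reduction from NGCA

**Theorem 1 (Lower bound).** *Let $L\ge L_0(\mu)$. Suppose that, for all large p, a polynomial-time algorithm succeeds with probability at least 2/3 on every model of $\mathcal M(p,\varepsilon)$ from $n\le n_*^{1-\eta}$ samples. Then, for all large p, NGCA(μ) in dimension $d=\lfloor\ell_*^{1-\eta/2}\rfloor$ is solved in polynomial time from at most $d^{(1-\eta/2)k/2}$ samples. In particular, H(μ) is false.*

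Appendix A.1 contains the proof. We describe the construction here.

### 3.1 Models with the same noise in every view

Take an orthogonal matrix U and numbers $\omega_j\in[0.9,3]$. Set

$$\sigma_j=\frac1{\omega_j-1/m},\qquad \Sigma_i=\Sigma=\mathrm{diag}(\sigma_j),\qquad A_i=U(I+\Sigma/m)^{-1/2}.\tag{2}$$

Then $\sigma_j\in[1/3,2]$ and

$$\lambda_j=\frac{m+\sigma_j}{1+\sigma_j}=\frac{m\omega_j}{\omega_j+1-1/m}.$$

The derivative in $\omega_j$ is at least 1/8. So the eigen-gap is at least ε whenever the $\omega_j$ are 8ε-separated.

Let $O\in\mathbb R^{m\times(m-1)}$ have orthonormal columns orthogonal to the all-ones vector. The views are in linear bijection with their average $\bar{\mathbf x}$ and the m−1 *contrasts* $\sum_iO_{iq}\mathbf x_i$. These m vectors are independent. The average $\bar{\mathbf x}=U(I+\Sigma/m)^{-1/2}(\mathbf s+\bar{\mathbf n})$ has identity covariance. Each contrast is centred Gaussian with precision matrix $U\,\mathrm{diag}(\omega_j)\,U^\top$.

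### 3.2 Simulating contrasts for an unknown direction

An NGCA sample can serve as the average. The difficulty is that the hidden direction must also be an eigenvector of the covariance of the contrasts, and the reduction does not know that direction. We therefore draw the contrasts first. We then embed the NGCA sample by a random map that sends every fixed unit vector to an approximate draw from the posterior of the eigenvector.

Set

$$\ell=\lfloor\ell_*^{1-\eta/4}\rfloor,\qquad \nu=\lceil n_*\rceil,\qquad N=\lceil\nu/\log p\rceil.$$

For large p these satisfy

$$d=o(\ell),\qquad \ell^{3/2}=o(N),\qquad N=o(\nu),\qquad N\ge(m-1)n.\tag{3}$$

Define a law $\mathbb P$ in three steps.

- Draw $\mathbf a\sim\mathcal N(0,I_\ell/\ell)$ and put $\mathbf v=\mathbf a/\|\mathbf a\|$.
- Put $\Omega=\mathbf v\mathbf v^\top+\Omega_\perp$, where $\nu\Omega_\perp$ is a standard Wishart matrix on $\mathbf v^\perp$ with ν degrees of freedom.
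- Draw $Z\in\mathbb R^{\ell\times N}$ with independent $\mathcal N(0,\Omega^{-1})$ columns.

Let

$$M=ZZ^\top-NI,\qquad B=\nu I+ZZ^\top,\qquad Q=\ell I+B^{-1}(M^2-\ell N I).$$

Lemma 1 below shows that the posterior of $\mathbf a$ given Z is close to $\mathcal N(0,Q^{-1})$ in total variation. This is the key step of the reduction.

> **Algorithm 1: Reduction**
>
> **Input:** NGCA samples $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^d$.
>
> 1. Draw Z from its marginal under $\mathbb P$ and compute Q.
> 2. Set $\Gamma=Q^{-1/2}\Gamma_0$, with $\Gamma_0$ a standard Gaussian $\ell\times d$ matrix. Abort if Q is not positive definite or $\|\Gamma\|>2$.
> 3. Use $\bar{\mathbf x}_t=\frac12\Gamma\mathbf y_t+(I-\frac14\Gamma\Gamma^\top)^{1/2}\mathbf g_t$ as averages, with fresh standard Gaussian $\mathbf g_t$. Use the first (m−1)n columns of Z as contrasts.
> 4. Append $p-\ell$ independent Gaussian components of the form (2), with $\omega_j=2+j/p$.
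> 5. Run the ShICA algorithm and take its first tuple.
>
> **Return:** $\Gamma^\top$ applied to the first ℓ coordinates of $\mathbf w_1$, normalized.

For fixed internal randomness, the simulated data are affine in the $\mathbf y_t$. Consider a test of degree D in the averages, with coefficients depending arbitrarily on the contrasts. Averaging over the internal randomness turns it into a degree-D test for NGCA, with the same means and no larger variance. Low-degree lower bounds for NGCA therefore transfer to the simulated instances without any hypothesis.

## 4 ShICA-W: attaining the bound with spectral windows

**Theorem 2 (Upper bound).** *There is a polynomial-time algorithm that, given $\lceil n_*^{1+\eta}\rceil$ samples, succeeds with probability 1−o(1) uniformly over $\mathcal M(p,\varepsilon)$. The degree of the polynomial depends on the fixed parameters.*

Appendix A.2 contains the proof. In this section and the corresponding proofs, set

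$$N=\lfloor n_*^{1+\eta/2}\rfloor,\qquad \tau=n_*^{-\eta/8},\qquad t=\lceil8/\eta\rceil+1,$$

so that $\tau^{t-1}p\le1$. The algorithm uses $O(\log^2p)$ disjoint batches of kN samples.

**Windows.** Run Multiset CCA on the first batch. It gives eigenpairs $(\hat\lambda_a,\hat{\mathbf u}^a)$ for $a\le mp$, and we write $\hat{\mathbf u}^a_1$ for the block of the first view. With $r=\varepsilon\ell_*$, define

$$V_a=\mathrm{span}\{\hat C_{11}^{1/2}\hat{\mathbf u}^{a'}_1:\ |\hat\lambda_{a'}-\hat\lambda_a|\le2r\}.$$

If $\ell_*=p$, use the single window $\mathbb R^p$ instead.

**Cumulants.** Let $z_{ij}=(s_j+n_{ij})/\sqrt{1+\Sigma_{ij}}$. The whitened first view is $\hat C_{11}^{-1/2}\mathbf x_1=F\mathbf z_1$, where $F=\hat C_{11}^{-1/2}A_1(I+\Sigma_1)^{1/2}$ has columns $\mathbf f_j$. Its k-th cumulant tensor is

$$T=\sum_j\kappa_j\mathbf f_j^{\otimes k},\qquad \kappa_j=\mathrm{cum}_k(z_{1j}).$$

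We have $|\kappa_j|\le C$ for all j, and $|\kappa_j|\ge\kappa_0:=L^{-1}(1+L)^{-k/2}$ for visible j.

Split a fresh batch into N groups of k whitened samples $\mathbf y^{(1)},\dots,\mathbf y^{(k)}$. Following Good [15], let $\hat T$ be the average over the groups of

$$\frac1k\,\mathrm{Re}\Big(\sum_{q=1}^k e^{2\pi\mathrm iq/k}\,\mathbf y^{(q)}\Big)^{\otimes k}.$$

**Shrinking a window.** Let V have dimension ℓ. Project the tensors onto $V\cong\mathbb R^\ell$, and write $\hat T_e$, $e\in\{1,\dots,\ell\}^{k-2}$, for the $\ell\times\ell$ slices. Draw a standard Gaussian $\ell\times\ell$ matrix $X_0$ and iterate

$$X_s=\sum_e\hat T_e\,X_{s-1}\,\hat T'_e,\qquad s=1,\dots,t,$$

where $\hat T$ and $\hat T'$ come from two fresh batches at each step. Keep the span of the top $\lfloor1+\tau\ell\rfloor$ eigenvectors of $X_t+X_t^\top$. The procedure Shrink(V) does this for $p^C$ independent draws of $X_0$, using the same batches, and returns all the resulting subspaces.

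**Selection.** For a unit vector $\mathbf u$, let $T[\mathbf u]$ be the $p\times p$ matrix obtained by contracting T with $\mathbf u^{\otimes(k-2)}$. Set

$$J_1(\mathbf u)=\langle T,\mathbf u^{\otimes k}\rangle,\qquad J_2(\mathbf u)=\|T[\mathbf u]\|_F^2.$$

Let $\hat J_1$ and $\hat J_2$ be the medians of $\langle\hat T,\mathbf u^{\otimes k}\rangle$ and $\langle\hat T[\mathbf u],\hat T'[\mathbf u]\rangle$ over $\lceil\log^2p\rceil$ fresh pairs of batches.

> **Algorithm 2: ShICA-W**
>
> 1. Compute the windows.
> 2. Apply Shrink recursively to depth t, with fresh batches at each depth. Repeat $\lceil\log^2p\rceil$ times independently. The resulting lines give candidate unit vectors.
> 3. Keep the candidates with $|\hat J_1|\ge\kappa_0/2$ and $\hat J_2\le(1+\delta')\hat J_1^2$, where δ′ is a small constant.
> 4. Choose a maximal subfamily whose pairwise inner products are at most 1/2 in absolute value.
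>
> **Return:** for each chosen $\mathbf u$, the tuple $\mathbf w_1=\hat C_{11}^{-1/2}\mathbf u$ and $\mathbf w_i=\hat C_{ii}^{-1}\hat C_{i1}\mathbf w_1$.

## 5 Related Work

**Diversity in ICA.** Using several kinds of diversity together is a long-standing principle [2], with performance bounds in fixed dimension [3]. The model, its identifiability and the sensitivity of Multiset CCA to the eigen-gap are due to [1]. Bi et al. [5] obtain minimax rates for Gaussian sources in several environments, including the $p^2$ law for variance profiles on a line. To our knowledge, neither the exponent 2k/(k+2) nor a reduction of this kind was known.

**Computational limits.** Auddy and Yuan [4] show that about p samples suffice for ICA with unlimited computation, and about $p^2$ in polynomial time. Vempala and Xiao [11] state a nearly linear bound for standard ICA, a setting that excludes the many Gaussian components allowed here. Bardone and Goldt [12] show that a covariance spike can speed up gradient-based learning of a non-Gaussian direction. In our hard instances there is no spike, and the target lies in the bulk of the spectrum.

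**Techniques.** The spreading of an eigenvector over a spectral window is known from the Rosenzweig–Porter model [13]. Our weighted perturbation bound follows the approach of Jirak and Wahl [14]. Denoising a tensor and then trying many random contractions is an idea from [16] and [4]. The eigenvalue count in Lemma 2 adapts an argument of Erdős, Schlein and Yau [17]. Brennan and Bresler [18] use inverse Wishart matrices in a reduction for a different problem.

**Limitations.** Theorem 1 yields hardness only under H(μ), and only in the worst case over the class. Its instances have one non-Gaussian component and the same noise in every view. Models with all components visible, or with noise profiles that vary in several dimensions, may be easier. ShICA-W does not recover Gaussian components, and its running time is a polynomial of large degree. We report no experiments.

## 6 Conclusion and Future work

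On bounded ShICA models with eigen-gap ε, the visible components can be recovered in polynomial time from about $\min\{p^{k/2},\varepsilon^{-2k/(k+2)}\}$ samples. If NGCA is as hard as conjectured, no polynomial-time method improves this exponent in the worst case. It remains open whether ShICA-ML, initialized by ShICA-J, reaches the same threshold.

## References

[1] H. Richard, P. Ablin, B. Thirion, A. Gramfort, A. Hyvärinen. Shared independent component analysis for multi-subject neuroimaging. NeurIPS, 2021.

[2] T. Adalı, M. Anderson, G.-S. Fu. Diversity in independent component and vector analyses. IEEE Signal Process. Mag., 2014.

[3] M. Anderson, G.-S. Fu, R. Phlypo, T. Adalı. Independent vector analysis: identification conditions and performance bounds. arXiv:1303.7474.

[4] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

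[5] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

[6] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[7] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[8] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[9] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.

[10] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.

[11] S. Vempala, Y. Xiao. Max vs min: tensor decomposition and ICA with nearly linear sample complexity. arXiv:1412.2954.

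[12] L. Bardone, S. Goldt. Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. ICML, 2024.

[13] P. von Soosten, S. Warzel. Non-ergodic delocalization in the Rosenzweig–Porter model. Lett. Math. Phys., 2019.

[14] M. Jirak, M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. Proc. AMS, 2020.

[15] I. J. Good. A new formula for cumulants. Math. Proc. Cambridge Philos. Soc., 1975.

[16] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[17] L. Erdős, B. Schlein, H.-T. Yau. Wegner estimate and level repulsion for Wigner random matrices. IMRN, 2010.

[18] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

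[21] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. Bernoulli, 2016.

## A Proofs and Lemmas

We use four standard inequalities [19, 20].

- **(F1)** If H is a standard Gaussian $a\times b$ matrix with $a\le b$, then $\|HH^\top/b-I\|\le C\sqrt{a/b}$ with probability at least $1-2e^{-a}$.
- **(F2)** For standard Gaussian $\mathbf g$ and symmetric Π, $|\mathbf g^\top\Pi\mathbf g-\mathrm{tr}\,\Pi|\le C(y\|\Pi\|_F+y^2\|\Pi\|)$ with probability at least $1-2e^{-y^2}$.
- **(F3)** Let $S_q$ be independent centred symmetric $a\times a$ matrices with $\|S_q\|\le b$ and $\|\sum\mathbb ES_q^2\|\le v$. Then $\|\sum S_q\|\le C(\sqrt{vy}+by)$ with probability at least $1-2ae^{-y}$.
- **(F4)** Let X be a centred, jointly Gaussian $a\times a$ matrix with $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. Then $\Pr(\|X\|\ge y)\le2ae^{-y^2/(2v)}$.

### A.1 Proof of Theorem 1

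Run Algorithm 1. By Lemma 1, (F1) and $d=o(\ell)$, we have $\Gamma^\top\Gamma=I+o_P(1)$. In particular the algorithm aborts with probability o(1).

Put $\mathbf a'=\Gamma\mathbf u$. Given Z, its law is $\mathcal N(0,Q^{-1})$, whatever $\mathbf u$ is. Given $(Z,\Gamma)$, the averages are independent copies of

$$\tfrac12\xi\,\mathbf a'+\mathcal N\big(0,\ I-\tfrac14\mathbf a'\mathbf a'^\top\big),$$

and this law depends only on $\mathbf a'$.

We now make two replacements. By Lemma 1 we replace $(\mathbf a',Z)$ with $(\mathbf a,Z)\sim\mathbb P$. By Lemma 2 we then draw Z with precision Ω′ in place of Ω. Each replacement changes the joint law of the direction and the data by o(1) in total variation.

Condition on $(\mathbf a,\Omega')$. With probability 1−o(1), $\|\mathbf a\|\in[0.9,1.1]$ and the conclusions of Lemma 2 hold. The data are then exactly n samples of a model (2). Its first ℓ directions and values $\omega_j$ are the eigenvectors and eigenvalues of Ω′, with $\mathbf v$ first. Its first component has the form (1), with

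$$b=\tfrac12\|\mathbf a\|\sqrt{1+\sigma_1/m}\in[1/3,1],$$

and all other components are Gaussian. All the $\omega_j$ are 8ε-separated, so the model belongs to $\mathcal M(p,\varepsilon)$.

Thus, with probability at least 2/3−o(1), the ShICA algorithm returns a single tuple, and this tuple recovers the first component. That component is proportional to $\mathbf v^\top\mathbf x_1$ in the first view. The covariance of $\mathbf x_1$ is $I+\frac{m-1}mU\mathrm{diag}(1/\omega_j)U^\top$. It has spectrum in [1, 2.2] and has $\mathbf v$ as an eigenvector. A squared correlation of at least 0.9 therefore forces

$$\mathbf w_1=c_1\mathbf v+\mathbf w_\perp,\qquad \mathbf w_\perp\perp\mathbf v,\qquad\|\mathbf w_\perp\|\le|c_1|/2,\qquad c_1\ne0.$$

This event involves only the direction and the output. It therefore also has probability at least 2/3−o(1) in the actual reduction, with $\mathbf v=\Gamma\mathbf u/\|\Gamma\mathbf u\|$. There $\Gamma^\top\mathbf v=\mathbf u+o_P(1)$ and $\|\Gamma\|=1+o_P(1)$, so $|\langle\hat{\mathbf u},\mathbf u\rangle|\ge\sqrt3/2-o_P(1)$.

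Finally, p is polynomial in d, and $n\le\ell_*^{(1-\eta)k/2}\le d^{(1-\eta/2)k/2}$ for large p. ∎

### A.2 Proof of Theorem 2

Condition on a first batch satisfying Lemma 3. Each call to Shrink maps dimension ℓ to at most $1+\tau\ell$. After t calls the dimension is at most $(1-\tau)^{-1}+\tau^tp<2$, so the leaves are lines. The depth is constant, so there are polynomially many leaves and the running time is polynomial.

Fix a visible j and apply Lemma 5 at each depth. With probability at least 1/2, one repetition produces a candidate within o(1) of $\pm\mathbf f_j$. After $\lceil\log^2p\rceil$ repetitions, this holds for all visible j with probability 1−o(1).

By Lemma 4, the single-pair estimates of $J_1$ and $J_2$ are unbiased, with variance at most $C(1/N+p^2/N^2)=o(1)$. By Chebyshev's and Hoeffding's inequalities, their medians have error o(1) except with probability $e^{-c\log^2p}$. So all candidates are evaluated with error o(1).

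For a candidate $\mathbf u$, put $\mathbf c=F^\top\mathbf u$. Then $\|\mathbf c\|=1+o(1)$ and

$$J_1=\sum_b\kappa_bc_b^k,\qquad J_2=(1+o(1))\sum_b\kappa_b^2c_b^{2k-4}.$$

A candidate within o(1) of a visible $\pm\mathbf f_j$ has $|J_1|=|\kappa_j|+o(1)$ and $J_2=\kappa_j^2+o(1)$, so it is kept.

Conversely, Cauchy–Schwarz gives $J_1^2\le(1+o(1))J_2\max_bc_b^2$. Every kept candidate therefore has some $c_b^2\ge1-2\delta'$. This component b is non-Gaussian, since $\kappa_b=0$ would give $|J_1|\le C\delta'<\kappa_0/4$. For small δ′, step 4 retains exactly one candidate for each component represented.

Lastly, $\mathbf w_1^\top\mathbf x_1=\mathbf c^\top\mathbf z_1$. For $i>1$, Lemma 3 gives $\mathbf w_i^\top\mathbf x_i=(D_i\mathbf c+o(1))^\top\mathbf z_i$, where $D_i=\mathbb E[\mathbf z_i\mathbf z_1^\top]$ is diagonal with entries in $[1/(1+L),1]$. All squared correlations are thus at least $1-C\delta'$, which exceeds $1-\delta$ for small δ′. ∎

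### A.3 Proof of Proposition 1

(a) Take two models (2) with $\omega_1=1$, $\omega_2=1+8\varepsilon$, and $\omega_j=2+j/p$ for $j\ge3$. Let $s_1$ have the form (1) with b = 1/2, and let the other components be Gaussian. In one model U is the identity. In the other it rotates the first two coordinates by 45°.

The two covariances differ by o(1), and success requires an angle below 19° in the covariance inner product. So no output succeeds on both models.

Replacing $\omega_2$ by 1 changes each sample law by $O(n\varepsilon^2)=o(1)$ in Kullback–Leibler divergence, and makes the two covariances equal. Consider the $2m\times2m$ sample covariance of the first two coordinates of all views. Given this matrix, the rest of $\hat{\mathcal C}$ has the same law in both models, by rotation invariance of the remaining Gaussian samples.

This matrix is an average of i.i.d. terms with a fixed law and finite nonsingular covariance, and a sum of 2m such terms has a density. Prokhorov's theorem states that under these conditions the central limit theorem holds in total variation (see [21]). The two limits are nondegenerate Gaussians under the same centring, so their total variation distance is below 1. The two failure probabilities therefore have a sum bounded away from zero.

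(b) Let $\mathbf y$ be an NGCA sample in $\mathbb R^p$. Take Σ as in (2) with $\omega_j=2+j/p$, and $A_i=U(I+\Sigma)^{-1/2}$ with U orthogonal and $U\mathbf e_1=\mathbf u$. Let $s_1$ have the form (1) with $b=\frac12\sqrt{1+\sigma_1}$, and let the other components be Gaussian. This model is in $\mathcal M(p,\varepsilon)$. Its first view has the law of $\frac12\mathbf y+\frac{\sqrt3}2\mathbf g$, with $\mathbf g$ a fresh standard Gaussian vector. That view has identity covariance, so a successful $\mathbf w_1$ solves NGCA. ∎

### A.4 Lemmas for the lower bound

Here ℓ, ν and N are as in Section 3.2.

**Lemma 1 (The posterior is nearly Gaussian).** *Let $(\mathbf a,Z)\sim\mathbb P$. Given Z, let $\mathbf a'\sim\mathcal N(0,Q^{-1})$, with $\mathbf a'$ arbitrary if Q is not positive definite. Then $\|Q/\ell-I\|=o_P(1)$, and the laws of $(\mathbf a,Z)$ and $(\mathbf a',Z)$ are at total variation distance o(1).*

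*Proof.* Put $K=\nu+N$, $\rho=N/K=o(1)$ and $h_0=K-\ell\rho$. Let $\varphi(x)=x-\log(1+x)$. Then $\varphi\ge0$, and $\varphi(x)\le x^2$ for $|x|\le1/2$. Since $B=KI+M$,

$$Q=\ell I+B-2KI+Kh_0B^{-1}.\tag{4}$$

*Step 1: a typical event.* Let

$$\mathcal G=\{\|M\|\le C_1\sqrt{N\ell},\ \ |\mathrm{tr}\,M|\le N\sqrt\ell\}.$$

By (F1), $\|\Omega-I\|\le C\sqrt{\ell/\nu}$ and $\|ZZ^\top-N\Omega^{-1}\|\le C\sqrt{N\ell}$ with probability 1−o(1). This gives the first condition. Expanding $\Omega^{-1}$ around I gives

$$\mathrm{tr}\,M=O_P(\sqrt{N\ell})+N\,O_P\big(\sqrt{\ell/\nu}+\ell^2/\nu\big),$$

which is $o_P(N\sqrt\ell)$ by (3). So $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $B=K(I+o(1))$ and $\|Q-\ell I\|\le C\rho\ell$, which proves the first claim.

*Step 2: the density ratio.* Let $B_\perp$ be the compression of B to $\mathbf v^\perp$. Integrating out the Wishart matrix shows that the density of Z given $\mathbf v$ is proportional to

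$$\exp(-\tfrac12\|Z^\top\mathbf v\|^2)\,\det(B_\perp)^{-K/2}.$$

Put $h=1/(\mathbf v^\top B^{-1}\mathbf v)$, so that $\det B_\perp=\det(B)/h$. Put $\Delta=\mathbf v^\top Q\mathbf v-\ell$. By (4), $\Delta=\mathbf v^\top B\mathbf v-2K+Kh_0/h$. The posterior density of $\mathbf a$ is therefore proportional to

$$\exp\big(-\tfrac\ell2\|\mathbf a\|^2-\tfrac12\Delta+\tfrac K2\varphi(h_0/h-1)\big).$$

The density of $\mathcal N(0,Q^{-1})$ is proportional to $\exp(-\frac12\|\mathbf a\|^2(\ell+\Delta))$. Up to a factor depending only on Z, its ratio to the posterior is $e^\phi$, where

$$\phi=\tfrac12(1-\|\mathbf a\|^2)\Delta-\tfrac K2\varphi(h_0/h-1).$$

Reweighting a probability measure by $e^\phi$ and normalizing changes it by at most $\mathbb E|e^\phi-1|$ in total variation. It thus suffices to prove $\mathbb E[|e^\phi-1|\mathbf 1_{\mathcal G}]\to0$.

*Step 3: the size of Δ.* The vector $\mathbf g=Z^\top\mathbf v$ is standard Gaussian. It is independent of $\mathbf a$ and of the part $Z_\perp$ of Z orthogonal to $\mathbf v$. Put

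$$\Pi=Z_\perp^\top B_\perp^{-1}Z_\perp,\qquad \alpha=\|\mathbf g\|^2-N,\qquad \chi=\mathbf g^\top\Pi\mathbf g-\ell\rho.$$

Then $\mathbf v^\top B\mathbf v=K+\alpha$, and the Schur complement formula gives $h=h_0+\alpha-\chi$. Hence $\Delta=\alpha(1-K/h)+K\chi/h$. On $\mathcal G$ we have $|h-K|\le\|M\|$, so

$$|\Delta|\le C\rho\sqrt{\ell/N}\,|\alpha|+2|\chi|.$$

Let $x_q$ be the eigenvalues of the compression of M to $\mathbf v^\perp$. The event $\mathcal G$ is contained in the event

$$\max_q|x_q|\le C_1\sqrt{N\ell},\qquad \Big|\sum_qx_q\Big|\le2N\sqrt\ell,$$

which is independent of $\mathbf g$. On this larger event, the ℓ−1 nonzero eigenvalues of Π are

$$\frac{N+x_q}{K+x_q}=\rho+\frac{\nu x_q}{K^2}+O\Big(\frac{N\ell}{K^2}\Big).$$

Using $\ell^{3/2}\le K$, we get $\|\Pi\|\le2\rho$ and $|\mathrm{tr}\,\Pi-\ell\rho|\le C\rho\sqrt\ell$. Applying (F2) to α and χ gives

$$\mathbb P(\mathcal G,\ |\Delta|>C\rho\sqrt\ell\,y)\le4e^{-y^2}\tag{5}$$

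for $1\le y\le\sqrt\ell$. The bound also holds for larger y, because $|\Delta|\le C\rho\ell$ on $\mathcal G$.

*Step 4: conclusion.* The variable $\ell\|\mathbf a\|^2$ is $\chi^2_\ell$ and independent of $(\mathbf v,Z)$. By (5), $(1-\|\mathbf a\|^2)\Delta=O_P(\rho)$. Also $K\varphi(h_0/h-1)=O_P((\alpha-\chi)^2/K)=O_P(\rho)$. So $\phi\to0$ in probability. On $\mathcal G$,

$$\mathbb E[e^{2\phi}\mid\mathbf v,Z]\le e^{\Delta}(1+2\Delta/\ell)^{-\ell/2}\le e^{2\Delta^2/\ell}.$$

By (5) and $\rho\to0$, the right side has bounded expectation on $\mathcal G$. Thus $e^\phi\mathbf 1_{\mathcal G}$ is bounded in $L^2$, and uniform integrability finishes the proof. ∎

**Lemma 2 (Separating the eigenvalues).** *With probability 1−o(1), there is a matrix Ω′ sharing with Ω an eigenbasis that contains $\mathbf v$, whose eigenvalues lie in [0.9, 1.1] and are 8ε-separated. Moreover, the laws of N samples from $\mathcal N(0,\Omega^{-1})$ and from $\mathcal N(0,\Omega'^{-1})$ are at total variation distance o(1).*

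*Proof.* By (F1), the spectrum of Ω lies within o(1) of 1. Divide the line into cells of length $\theta=(\ell\nu)^{-1/2}$. We first show that each cell contains at most $C\log p$ eigenvalues.

Consider a cell inside [1/2, 2], with centre x, containing q eigenvalues of $\Omega_\perp$. Let $G=(\Omega_\perp-x-\mathrm i\theta)^{-1}$. Then

$$q\le2\theta\,\mathrm{Im\,tr}\,G\le2\theta\sum_a|G_{aa}|.$$

Let $\mu_b$ be the eigenvalues of $\Omega_\perp$ with row and column a removed. The Schur complement formula gives

$$\frac1{G_{aa}}=(\Omega_\perp)_{aa}-x-\mathrm i\theta-\frac1\nu\sum_b\frac{\mu_bg_b^2}{\mu_b-x-\mathrm i\theta},$$

where the $g_b$ are independent standard Gaussians given the $\mu_b$. Taking imaginary parts shows that $|G_{aa}|^{-1}\ge c(\nu\theta)^{-1}\sum g_b^2$, with the sum restricted to $\mu_b$ in the cell. By interlacing, this sum has at least q−1 terms.

A $\chi^2$ variable with at least $C\log p$ degrees of freedom exceeds half its mean except with probability $p^{-cC}$. Take a union bound over a and the polynomially many cells. With probability 1−o(1), any cell with $q>1+C\log p$ then satisfies $q\le C'\theta^2\ell\nu/(q-1)=C'/(q-1)$, which is impossible. The eigenvalue belonging to $\mathbf v$ adds at most one to the count.

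Now replace the q eigenvalues of Ω in each cell by q points spaced θ/q apart, starting at the left endpoint. All gaps are at least $\theta/(C\log p)$. This exceeds 8ε for large p, because $\varepsilon\le(\ell_*n_*)^{-1/2}\le C\theta\ell_*^{-\eta/8}$. Each eigenvalue moves by at most θ, so the Kullback–Leibler divergence is at most $CN\ell\theta^2=CN/\nu=o(1)$. Pinsker's inequality concludes. ∎

### A.5 Lemmas for the upper bound

Here N, τ and t are as in Section 4.

**Lemma 3 (Windows).** *With probability 1−o(1), the following hold. The sample covariance of $(z_{ij})$ has error o(1) in operator norm, and $F^\top F=I+o(1)$. For every j, some window V satisfies $\dim V\le C\ell_*\log p$ and $\mathrm{dist}(\mathbf f_j,V)=o(1)$.*

*Proof.* Multiset CCA is equivariant under invertible maps of each view, so we work in the coordinates $z_{ij}$. Then $\mathcal D=I$, and $\mathcal C$ splits into one $m\times m$ correlation matrix per component. Each is a rank-one positive semidefinite matrix plus a diagonal matrix bounded by I, and its entries are at least 1/(1+L). Hence $\lambda_j\ge1+c$, its other eigenvalues are at most 1, and its top unit eigenvector has entries at least c.

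Let R be a fixed positive diagonal matrix and put $\mathbf y=R^{1/2}\mathbf z$. Bounded fourth moments and independence give $\|\mathbb E[\|\mathbf y\|^2\mathbf y\mathbf y^\top]\|\le C\|R\|\,\mathrm{tr}R$. Truncate to the event $\|\mathbf z\|_\infty\le\log^2p$. Its complement has superpolynomially small probability, so the resulting bias is negligible. By (F3), with probability at least $1-p^{-2}$,

$$\|R^{1/2}(\hat{\mathcal C}-\mathcal C)R^{1/2}\|\le\log^6p\,\Big(\sqrt{\frac{\|R\|\,\mathrm{tr}R}N}+\frac{\mathrm{tr}R}N\Big).\tag{6}$$

The same bound holds for $\hat{\mathcal D}-I$, since taking a block-diagonal part does not increase the norm.

Taking R = I and using $N\ge p^{6/5}$ proves the first claim. The matrix $F^\top F$ is the inverse of the sample covariance of $\mathbf z_1$, so it equals I+o(1). This settles the case $\ell_*=p$.

Otherwise, fix j and write $\lambda=\lambda_j$. Let R equal $(|\lambda_b-\lambda|+r)^{-1}$ on the m coordinates of component b. Since $\varepsilon\le r\le1$ and the $\lambda_b$ are ε-separated,

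$$\|R\|=\frac1r\ge1,\qquad \mathrm{tr}R\le\frac{C\log p}\varepsilon,\qquad \|R\|\,\mathrm{tr}R\le\frac{C\log p}{\varepsilon^2\ell_*}=Cn_*\log p.$$

So the right side of (6) is o(1), and a union bound covers all j.

Put $H=\hat{\mathcal C}-\lambda\hat{\mathcal D}$, $G=(H-\mathrm ir)^{-1}$ and $G_0=(\mathcal C-\lambda-\mathrm ir)^{-1}$. The spectral description above gives $G_0=R^{1/2}K_0R^{1/2}$ with $\|K_0\|\le C$. By (6) and a Neumann series, $G=R^{1/2}(K_0+o(1))R^{1/2}$. Consequently

$$\|G-G_0\|=o(1/r),\qquad\|G\|_*\le C\log p/\varepsilon.$$

Let $\mathbf u^j$ be the unit population eigenvector for λ, and put $\boldsymbol\psi=-\mathrm irG\mathbf u^j$. Then $\boldsymbol\psi=\mathbf u^j+o(1)$, and $H\boldsymbol\psi=\mathrm ir(\boldsymbol\psi-\mathbf u^j)$ has norm o(r). Expand $\boldsymbol\psi=\sum_ac_a\hat{\mathbf u}^a$ in $\hat{\mathcal D}$-orthonormal eigenvectors. Since $\hat{\mathcal D}=I+o(1)$,

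$$\sum_a|c_a|^2(\hat\lambda_a-\lambda)^2=o(r^2).$$

So $\mathbf u^j$ is within o(1) of the span of the eigenvectors with $|\hat\lambda_a-\lambda|\le r$.

Choose one such a. Its window uses all of these eigenvectors, and only eigenvalues within 3r of λ. On the span of the eigenvectors it uses, $\|(H-\mathrm ir)\mathbf u\|\le5r\|\mathbf u\|$. Hence G has at least as many singular values above 1/(5r) as the window has eigenvectors. This number is at most $5r\|G\|_*\le C\ell_*\log p$.

The first-view block of $\mathbf u^j$ is a multiple of $\mathbf e_j$ of size at least c. So $\mathbf e_j$ is within o(1) of the span of the first-view blocks. The window $V_a$ is the image of this span under $F^{-\top}=F+o(1)$, which finishes the proof. ∎

**Lemma 4 (Cumulant estimates).** *If $\|F\|\le2$, then $\mathbb E\hat T=T$, and $\mathrm{Var}\langle\hat T,S\rangle\le C\|S\|_F^2/N$ for every tensor S.*

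*Proof.* The combination of k samples equals $F\boldsymbol\zeta$, where the $\zeta_b$ are independent. By multilinearity, the q-th cumulant of $\zeta_b$ is $\mathrm{cum}_q(z_{1b})\sum_{a=1}^ke^{2\pi\mathrm iaq/k}$. Hence $\mathbb E\zeta_b^q=0$ for $1\le q<k$, and $\mathbb E\zeta_b^k=k\kappa_b$. This proves unbiasedness.

Write $\langle(F\boldsymbol\zeta)^{\otimes k},S\rangle=\sum_{|\alpha|=k}c_\alpha\boldsymbol\zeta^\alpha$, where $\sum c_\alpha^2\le C\|S\|_F^2$. Each centred monomial $\boldsymbol\zeta^\alpha-\mathbb E\boldsymbol\zeta^\alpha$ vanishes when integrated over any one variable in its support. Centred monomials with different supports are therefore orthogonal. At most $2^k$ monomials share a support, and each has bounded second moment. Averaging over N groups gives the bound. ∎

**Lemma 5 (Shrinking).** *Suppose that $F^\top F=I+o(1)$, j is visible, $\ell=\dim V\le C\ell_*\log p$, and $\mathrm{dist}(\mathbf f_j,V)=o(1)$. With probability 1−o(1), one of the subspaces returned by Shrink(V) is within o(1) of $\mathbf f_j$.*

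*Proof.* Our parameters satisfy $\ell/N+\ell^k/N^2\le\tau^2$. Let $\mathbf v_b$ be the projection of $\mathbf f_b$ onto V, and put $\mathbf v=\mathbf v_j/\|\mathbf v_j\|=\mathbf f_j+o(1)$. Here T denotes the projected tensor $\sum_b\kappa_b\mathbf v_b^{\otimes k}$. Define the self-adjoint map $\mathcal K(X)=\sum_eT_eXT_e$.

*Step 1: deterministic bounds.* For $1\le q\le k$, the Gram matrix of the vectors $\mathbf v_b^{\otimes q}$ is a Hadamard power of a matrix of bounded norm, so it has bounded norm. It follows that every matrix flattening of T with at least one index on each side has norm at most C. In particular $\|\sum_eT_e^2\|\le C$. For all matrices X, Y and unit vectors $\mathbf u$, we obtain

$$\|\mathcal K(X)\|_F\le C\|X\|_F,\qquad \sum_a\|\mathcal K(\mathbf e_a\mathbf u^\top)\|_F^2\le C,\tag{7}$$

$$\sum_e\|YT_eX^\top\|_F^2\le C\sum_b\|Y\mathbf v_b\|^2\|X\mathbf v_b\|^2.\tag{8}$$

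The first bound is Cauchy–Schwarz applied to $\langle Y,\mathcal K(X)\rangle=\sum_e\langle T_eY,XT_e\rangle$. For the second, the entries in question form the product of the $\ell^2\times\ell^{k-2}$ flattening with the contraction $T(\mathbf u)$, and $\|T(\mathbf u)\|_F\le C$. Bound (8) uses the Gram matrix of the $\mathbf v_b^{\otimes(k-2)}$.

Since $(\langle\mathbf v_b,\mathbf v\rangle)_b=F^\top\mathbf v=\mathbf e_j+o(1)$, we also have $T(\mathbf v)=\kappa_j\mathbf v^{\otimes(k-1)}+o(1)$. Therefore, in Frobenius norm,

$$\mathcal K^t(\mathbf v\mathbf v^\top)=\kappa_j^{2t}\,\mathbf v\mathbf v^\top+o(1).\tag{9}$$

*Step 2: one noisy iteration.* For a random matrix X, define

$$\gamma(X)=\sup_{\|Y\|_F=1}\mathbb E\langle X,Y\rangle^2,\qquad \beta(X)=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}.$$

Their square roots are seminorms. Moreover $\beta\le\ell\gamma$ and $\mathbb E\|X\|_F^2\le\ell\beta(X)$. By (7),

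$$\gamma(\mathcal KX)+\beta(\mathcal KX)\le C\gamma(X).\tag{10}$$

Write $W=\hat T-T$, $W'=\hat T'-T$ and $X=X_{s-1}$. The error at step s is

$$E_s=X_s-\mathcal K(X)=\sum_e\big(W_eXT_e+T_eXW'_e+W_eXW'_e\big).$$

Take the inner product with a matrix Y of unit Frobenius norm. By Lemma 4 and (8), each of the first two terms has second moment at most $C\beta(X)/N$. Applying Lemma 4 to W and then to W′ bounds the second moment of the third term by $C\ell^{k-2}\mathbb E\|X\|_F^2/N^2$. Hence

$$\gamma(E_s)\le C\tau^2\beta(X_{s-1})/\ell.\tag{11}$$

*Step 3: a favourable start.* Decompose $X_0=g\,\mathbf v\mathbf v^\top+X^\perp$, where g is standard Gaussian and independent of $X^\perp$. Fix a large constant $C_0$. Among $p^C$ draws, with C large in terms of $C_0$, some draw has $g\ge C_0\sqrt{\log p}$ with probability 1−o(1). Take the first such draw and condition on its g.

Then $\gamma(X_0)\le g^2$. By (10) and (11), for $1\le s\le t$,

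$$\gamma(X_s)\le Cg^2,\qquad\gamma(E_s)\le C\tau^2g^2,\qquad\beta(X_s)\le Cg^2+C\tau^2\beta(X_{s-1}).$$

Since $\beta(X_0)\le\ell g^2$ and $\tau^{t-1}\ell\le1$, we get $\beta(X_{t-1})\le Cg^2$. Put

$$D=X_t-\mathcal K^tX_0=\sum_{s=1}^t\mathcal K^{t-s}E_s.$$

Use (10) for the terms with $s<t$, and (11) with $\beta\le\ell\gamma$ for the last term. This gives $\beta(D)\le C\tau^2g^2$.

*Step 4: the spectrum.* Put $h=\kappa_j^{2t}g$. By (9), the symmetric part of $X_t$ is

$$S=h\,\mathbf v\mathbf v^\top+P+D'.$$

Here D′ is the symmetric part of D, and P is the symmetric part of $\mathcal K^tX^\perp$ plus a matrix of norm o(h).

The matrix $\mathcal K^tX^\perp$ is centred Gaussian, and by (10) it has $\beta\le C$, with C independent of $C_0$. For large $C_0$, (F4) and Markov's inequality give, with probability 1−o(1),

$$\|P\|\le h/4,\qquad\|D'\|_F^2\le\tau\ell h^2/16,\qquad\|(P+D')\mathbf v\|=o(h).$$

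By the second bound, D′ has at most τℓ eigenvalues above h/4. By Weyl's inequalities, S then has at most $1+\tau\ell$ eigenvalues above h/2, and Shrink keeps all their eigenvectors. By the third bound, $\|(S-hI)\mathbf v\|=o(h)$. So the projection of $\mathbf v$ onto the remaining eigenvectors has norm o(1). ∎
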